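# A SECOND-MOMENT PROOF OF THE HÄRDLE–MARRON EXPANSION FOR CROSS-VALIDATION IN KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

Keywords and Phrases: kernel regression, cross-validation, bandwidth selection, U-statistics, uniformity in the bandwidth

AMS subject classifications: Primary 62G08, Secondary 62G20

## ABSTRACT

For two univariate kernel regression estimators, Härdle and Marron expand the cross-validation score as a term free of the bandwidth, plus the mean integrated square error, plus a relatively negligible remainder. One short second-moment argument is shown to give both expansions, on their whole bandwidth interval and under a subset of their assumptions. As in their proof, the probability bounds are uniform in the bandwidth. The stronger assertion, with the supremum over bandwidths inside the probability, is shown to be false under their assumptions. It is proved when, in addition, the response has a finite fourth moment and the bandwidths are restricted to be $o(1/\log n)$.

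## 1. INTRODUCTION

This paper gives a short proof of Theorems 1 and 2 of the report *Optimal bandwidth selection in nonparametric regression function estimation* by Härdle and Marron, referred to below as HM.

Let $Z=(X,Y)$ and $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent pairs with density $f_{X,Y}$. Write $f$ for the density of $X$, and put
$$m(x)=E[Y|X=x],\quad S(x)=E[Y^2|X=x],\quad V=S-m^2,\quad \epsilon_i=Y_i-m(X_i).$$
For a kernel $K$ and a bandwidth $h$, let $K_h(u)=h^{-1}K(u/h)$ and
$$\hat f(x)=n^{-1}\sum_i K_h(x-X_i),\qquad \hat m(x)=n^{-1}\sum_i K_h(x-X_i)Y_i .$$
The two estimators of $m$ are $\hat m/f$, which requires $f$ to be known, and the Nadaraya–Watson estimator $m^*=\hat m/\hat f$.

Let $\hat m_j$ be $\hat m$ with its $j$th summand deleted. With $I=[0,1]$ and $J=\{j:X_j\in I\}$, the cross-validation scores are
$$\widehat{RSS}=n^{-1}\sum_{j\in J}\Big[Y_j-\frac{\hat m_j(X_j)}{f(X_j)}\Big]^2,\qquad
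\widehat{RSS}{}^*=n^{-1}\sum_{j\in J}\Big[Y_j-\frac{\hat m_j(X_j)}{\hat f(X_j)}\Big]^2 .$$
The theorems of HM say that subtracting $RSS=n^{-1}\sum_{j\in J}\epsilon_j^2$, which does not involve $h$, leaves the risk of the estimator to first order.

HM first compare each score with an average square error. They then quote two theorems of Härdle (1983) to compare that average with the risk. They also use uniform consistency results of Silverman (1978) and of Mack and Silverman (1982).

Here the score is compared with the risk directly. A suitable centering gives both estimators the same form, and expanding one square leaves seven centered terms, each bounded in a few lines. The only result quoted without proof is the Dvoretzky–Kiefer–Wolfowitz inequality. The tail assumption (A.2) of HM is not needed.

Section 2 defines the risks and separates two meanings of uniformity. Section 3 states the results. Section 4 contains the entire proof of the two theorems of HM. Sections 5 and 6, which that proof does not use, treat the stronger kind of uniformity.

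## 2. ERROR CRITERIA AND UNIFORMITY

The bandwidth ranges over $H_n=[\underline h_n,\bar h_n]$ where, for some $0<\tau<\frac12$,
$$\underline h_n n^{1/2-\tau}\to\infty,\qquad \underline h_n n^{1/2-\tau}/\log n\to0, \tag{2.1}$$
$$\bar h_n\to0,\qquad \bar h_n\log n\to\infty. \tag{2.2}$$
Suppose $f\ge\gamma>0$ on $I$. Because $m^*$ may lack moments, HM compute its risk on the event
$$U_n=\{\hat f(x)>\gamma/2\text{ for all }x\in I,\ h\in H_n\}.$$
The two criteria are
$$MISE=E\int_I(\hat m/f-m)^2f\,dx,\qquad MISE^*=E\Big[1_{U_n}\int_I(m^*-m)^2f\,dx\Big].$$

Let $\mathcal R(h)$ be either criterion, and let $\Delta(h)$ be the corresponding score minus $RSS$ minus $\mathcal R(h)$. The statement "$\Delta=o_p(\mathcal R)$ uniformly over $H_n$" will mean
$$\sup_{h\in H_n}P\big[|\Delta(h)|>\eta\,\mathcal R(h)\big]\to0\quad\text{for every }\eta>0. \tag{2.3}$$
This is the uniformity that the argument of HM supplies, since it applies Chebyshev's inequality at each $h$ with constants independent of $h$.

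To draw conclusions about the minimizer of the score over a set $H_n'\subset H_n$, one wants the stronger property
$$\sup_{h\in H_n'}|\Delta(h)|/\mathcal R(h)\to0\quad\text{in probability}. \tag{2.4}$$

## 3. ASSUMPTIONS AND THEOREMS

The assumptions are those of HM, with their numbering.

**(A.1)** The sequences $\underline h_n,\bar h_n$ obey (2.1) and (2.2).

**(A.2)** There are constants $a_n>0$ with
$$E[Y^2;|Y|>a_n]=O(\underline h_n^3),\qquad \frac{a_n(\log n)^2}{(n\underline h_n)^{1/2}}\to0,\qquad \sup_{x\in I}\int_{|y|>a_n}y^2f_{X,Y}(x,y)\,dy\to0.$$
The functions $g_n(x)=\int_{|y|\le a_n}y^2f_{X,Y}(x,y)\,dy$ have a common positive lower bound on $I$, and their total variation is $o(|\log h|^{1/2})$ uniformly over $H_n$.

**(A.3)** The functions $m,S,f$ are Hölder continuous on $\mathbb R$ with an exponent $\xi>\frac12+\tau$.

**(A.4)** The functions $S$ and $f$ have bounded variation.

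**(A.5)** $f\ge\gamma>0$ on $I$.

**(A.6)** $K$ is compactly supported, $\int K=1$, and $K'$ has bounded variation.

Requiring $\tau<\frac12$ loses nothing, because no density is Hölder continuous with exponent above 1.

**Theorem 1.** *Under (A.1) and (A.3)–(A.6),*
$$\widehat{RSS}=RSS+MISE+o_p(MISE)$$
*uniformly over $H_n$, in the sense of (2.3).*

**Theorem 2.** *Under (A.1) and (A.3)–(A.6),*
$$\widehat{RSS}{}^*=RSS+MISE^*+o_p(MISE^*)$$
*uniformly over $H_n$, in the sense of (2.3).*

The next two theorems concern (2.4). Each applies to both estimators.

**Theorem 3.** *Assume (A.1), (A.3)–(A.6) and $EY^4<\infty$. Let $H_n'\subset H_n$ be nonrandom sets with*
$$\inf_{h\in H_n'}n\mathcal R(h)/\log n\to\infty. \tag{3.1}$$
*Then (2.4) holds. Consequently, if $\hat h$ minimizes the score over $H_n'$, then $\mathcal R(\hat h)/\inf_{H_n'}\mathcal R\to1$ in probability.*

**Theorem 4.** *There are a nonnegative kernel and a distribution with standard normal errors such that, for all sequences obeying (A.1), assumptions (A.2)–(A.6) hold but (2.4) fails for $H_n'=H_n$.*

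Thus the theorems of HM cannot be read in the sense of (2.4) without some restriction. By Lemma 1 below, $\mathcal R(h)\ge c/(nh)$. Hence (3.1) holds whenever $\sup H_n'=o(1/\log n)$. It also holds for all of $H_n$ if $\mathcal R(h)\ge ch^a$ for some $a,c>0$. The failure in Theorem 4 occurs where $h\asymp1/\log n$ and $n\mathcal R(h)\asymp\log n$, so the order in (3.1) is sharp.

The fourth moment in Theorem 3 follows from (A.2) when $\tau<\frac14$. In that case $a_n\le n^{3/8}$ for large $n$, and so $E[Y^2;|Y|>n^{3/8}]=O(n^{-3/4-\eta})$ for some $\eta>0$.

The journal article of Härdle and Marron (1985) has the same title as HM but proves a different theorem, which is not claimed here. It treats multivariate designs and bandwidths bounded by a negative power of $n$, assumes conditional moments of all orders, and relies on Marron and Härdle (1986). Hall (1984) obtained related expansions of the integrated square error and of the score. For density estimation, Marron (1986) showed that average square error can be compared with MISE without Brownian bridge approximations.

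The tools below are classical. The variance bound is that of Hoeffding (1948). Controlling $\hat f$ through the empirical distribution function goes back to Nadaraya (1965). Fixing the design and viewing the score as a quadratic form in the errors is familiar from Li (1987). Section 5 uses the one-dimensional Sobolev inequality and a standard grid argument.

## 4. PROOF OF THEOREMS 1 AND 2

Throughout, $n$ is large, $h\in H_n$ and $v=(nh)^{-1}$. Positive constants $c,C$ do not depend on $n$, $h$ or $x$. The symbol $\delta_n$ denotes a nonrandom null sequence, independent of $h$, which may be enlarged from line to line.

Let $F$ and $F_n$ be the true and empirical distribution functions of $X$. Write $P_n$ for a sample average, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(F)$. By (A.4), the functions $f,S,m,V$ are bounded, and so $EY^2<\infty$.

**A common form.** For $x\in I$ make the following definitions.

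| | estimator $\hat m/f$ | estimator $m^*$ |
|---|---|---|
| $\mu(x)$ | $E\hat m(x)/f(x)$ | $E\hat m(x)/E\hat f(x)$ |
| $\psi(x,Z)$ | $K_h(x-X)Y/f(x)-\mu(x)$ | $K_h(x-X)[Y-\mu(x)]/f(x)$ |
| $R(x)$ | $1$ | $f(x)/\hat f(x)$ |
| $\rho(x)$ | $\mu(x)/n$ | $vK(0)\mu(x)/f(x)$ |

Put $\beta=\mu-m$ on $I$, and let $\beta,\psi,R,\rho$ vanish off $I$. Since $|E\hat f-f|\le Ch^\xi$, both $\mu$ and $\beta$ are bounded, and $|\rho|\le Cv$. Write
$$\beta_j=\beta(X_j),\quad \psi_{ji}=\psi(X_j,Z_i),\quad D(x)=n^{-1}\sum_i\psi(x,Z_i),\quad D_j=n^{-1}\sum_{i\ne j}\psi_{ji}.$$
In either column, substitution shows that the estimator minus $m$ equals $\beta+RD$ on $I$. Likewise, for $j\in J$, the leave-one-out prediction minus $m(X_j)$ equals
$$\beta_j+d_j,\qquad\text{where } d_j=R(X_j)[D_j-\rho(X_j)]. \tag{4.1}$$

Let $K$ vanish outside $[-r,r]$, and put $\chi(u)=h^{-1}1\{|u|\le rh\}$. The choice of $\mu$ gives
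$$E\psi(x,Z)=0,\qquad |\psi(x,Z)|\le C\{1+(1+|Y|)\chi(x-X)\}. \tag{4.2}$$
The inequality in (4.2) implies
$$E\psi(x,Z)^2\le C/h,\qquad E\langle g,\psi(\cdot,Z)\rangle^2\le C\|g\|^2\quad\text{for } g\in L^2(F). \tag{4.3}$$
The first bound holds because $\chi^2=\chi/h$ and $E[(1+Y^2)\chi(x-X)]\le C$. For the second, $\int\chi(x-X)\,dF(x)\le C$, so the Cauchy–Schwarz inequality gives
$$\langle g,\psi(\cdot,Z)\rangle^2\le C\int g(x)^2\{1+(1+Y^2)\chi(x-X)\}\,dF(x),$$
and it remains to take expectations.

**The denominator.** Let $\Omega=\{\sup|F_n-F|\le\underline h_n/\log n\}$. The Dvoretzky–Kiefer–Wolfowitz inequality, in the form of Massart (1990), states that $P[\sup|F_n-F|>z]\le2e^{-2nz^2}$. By (2.1), $P[\Omega^c]$ therefore tends to zero faster than any power of $n$.

On $\Omega$, integration by parts gives
$$|\hat f-E\hat f|\le h^{-1}\sup|F_n-F|\int|K'|\le C/\log n.$$
Hence $\Omega\subset U_n$, and
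$$|R(x)-1|\le\delta_n\quad\text{on }\Omega,\text{ for all }x\in I,\ h\in H_n. \tag{4.4}$$

**The seven terms.** For a function $u$ of $p$ observations, let $\mathbb U[u]$ be $n^{-p}$ times its sum over all ordered $p$-tuples of distinct indices. Define
$$s=\|\beta\|^2,\qquad M=s+n^{-1}E\psi_{12}^2,\qquad \lambda(Z)=\langle\beta,\psi(\cdot,Z)\rangle,$$
and
$$L_1=P_n\beta^2-s,\qquad L_2=P_n\lambda,\qquad L_3=n^{-1}\sum_j\epsilon_j\beta_j,$$
$$W_1=\mathbb U[\beta_j\psi_{ji}-\lambda(Z_i)],\qquad W_2=\mathbb U[\psi_{ji}\psi_{jl}],$$
$$W_3=n^{-1}\mathbb U[\psi_{ji}^2-E\psi_{12}^2],\qquad W_4=1_\Omega\, n^{-1}\sum_j\epsilon_jd_j .$$

**Lemma 1.** *Uniformly over $H_n$, $M\asymp s+v$ and $\mathcal R/M\to1$.*

**Lemma 2.** *On $\Omega$, for all $h\in H_n$,*
$$|\Delta+2L_3|\le C\Big\{\delta_nM+|L_1|+|L_2|+\sum_{a=1}^4|W_a|\Big\}.$$

**Lemma 3.** *Put $\kappa_n=n^{-1/4}+E[1+Y^2;|Y|>n^{1/8}]$. For each of the seven terms,*
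$$EL_a^2\le Cs/n,\qquad E|W_a|\le Cv(h^{1/2}+\kappa_n).$$

Since $s/n=hsv\le ChM^2$, the lemmas give
$$E[1_\Omega|\Delta(h)|]\le C(\delta_n+\bar h_n^{1/2}+\kappa_n)\,\mathcal R(h).$$
Here $\kappa_n\to0$ and $P[\Omega]\to1$, so Markov's inequality yields Theorems 1 and 2.

**Proof of Lemma 1.** By (4.3), $E\psi_{12}^2\le C/h$. A second moment is at least the expected conditional variance, so
$$hE\psi_{12}^2\ge\int_If(x)^{-1}\int K(u)^2(Vf)(x-hu)\,du\,dx\longrightarrow\int K^2\int_IV$$
as $h\to0$. The limit is positive because $(X,Y)$ has a joint density. Thus $M\asymp s+v$.

Since $ED(x)=0$, one has $M=E\|\beta+D\|^2$. For the first estimator this is exactly $MISE$. For the second, $MISE^*=E\|1_{U_n}(\beta+RD)\|^2$, and the triangle inequality gives
$$|\sqrt{MISE^*}-\sqrt M|\le(sP[U_n^c])^{1/2}+\big(E\|(1_{U_n}R-1)D\|^2\big)^{1/2}.$$
The function $1_{U_n}R$ is bounded, and $E[D(x)^2|X_1,\dots,X_n]\le Ch^{-2}$ by (4.2). By (4.4), the last expectation in the display is therefore at most $C\delta_n^2v+Ch^{-2}P[\Omega^c]=o(v)$. ∎

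**Proof of Lemma 2.** By (4.1), on $\Omega$,
$$\Delta+\mathcal R=n^{-1}\sum_j(\beta_j+d_j)^2-2L_3-2W_4 .$$
Directly from the definitions,
$$n^{-1}\sum_j\beta_j^2=s+L_1,\qquad n^{-1}\sum_j\beta_jD_j=(1-n^{-1})L_2+W_1,$$
$$n^{-1}\sum_jD_j^2=(1-n^{-1})(M-s)+W_2+W_3 .$$
By (4.4) and $|\rho|\le Cv$, one has $|d_j-D_j|\le\delta_n(|D_j|+v^{1/2})$. Replacing $d_j$ by $D_j$ in the first display therefore changes it by at most
$$C\delta_n\,n^{-1}\sum_j(\beta_j^2+D_j^2+v)\le C\delta_n(M+|L_1|+|W_2|+|W_3|).$$
Now expand $(\beta_j+D_j)^2$ and use $|\mathcal R-M|\le\delta_nM$. ∎

**Proof of Lemma 3.** Each $L_a$ is an average of independent centered variables. Their variances are at most $Cs$, by (4.3) and the boundedness of $\beta$ and $V$.

For $p\le3$ and $A\subset\{1,\dots,p\}$, let $u_A$ be the conditional expectation of $u$ given the arguments in positions $A$. Hoeffding's bound is
$$\operatorname{var}\mathbb U[u]\le C\sum_{A\ne\emptyset}n^{-|A|}Eu_A^2. \tag{4.5}$$
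To see this, note that $O(n^{2p-q})$ pairs of summands share exactly $q$ indices. Their covariance is zero if $q=0$. Otherwise, conditioning on the shared observations bounds it by $\max_{|A|=q}Eu_A^2$.

*The term $W_1$.* Its summand has conditional mean zero given either observation, and second moment at most $C/h$. Hence $EW_1^2\le Cn^{-2}h^{-1}=Chv^2$.

*The term $W_2$.* Its summand has conditional mean zero unless both $Z_i$ and $Z_l$ are given. Given just these two, the conditional mean is $\langle\psi(\cdot,Z_i),\psi(\cdot,Z_l)\rangle$. By (4.3), this has second moment at most $CE\|\psi(\cdot,Z_i)\|^2\le C/h$. The summand itself has second moment at most $C/h^2$. Hence
$$EW_2^2\le C(n^{-2}h^{-1}+n^{-3}h^{-2})\le Chv^2.$$

*The term $W_3$.* Write $W_3=v\,\mathbb U[u-Eu]$ with $u=h\psi_{ji}^2$. By (4.2),
$$|u|\le C(1+Y_i^2)\{1+\chi(X_j-X_i)\}.$$
The part of $u$ on $\{|Y_i|>n^{1/8}\}$ has absolute mean at most $C\kappa_n$. The other part is bounded by $Cn^{1/4}\{1+\chi(X_j-X_i)\}$. By (4.5), its $\mathbb U$-average has variance at most $Cn^{1/2}(n^{-1}+n^{-2}h^{-1})\le Cn^{-1/2}$. Hence $E|W_3|\le Cv\kappa_n$.

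*The term $W_4$.* Let $E_X$ denote expectation given $X_1,\dots,X_n$. These variables determine $\Omega$ and $R$. On $\Omega$ one may write $d_j=c_j+\sum_{i\ne j}w_{ji}\epsilon_i$, with coefficients depending only on the $X_i$. The errors are conditionally independent and centered, with variances $V_i=V(X_i)$. Therefore
$$E_X\Big(\sum_j\epsilon_jd_j\Big)^2=\sum_jV_jc_j^2+\sum_{i\ne j}(w_{ji}^2+w_{ji}w_{ij})V_iV_j\le2\sum_jV_jE_Xd_j^2 .$$
Since $E[1_\Omega d_j^2]\le Cv$, it follows that $EW_4^2\le Cv/n=Chv^2$. ∎

The proof of Theorems 1 and 2 is now complete.

## 5. PROOF OF THEOREM 3

In view of Lemmas 1 and 2, (2.4) follows from the next two lemmas.

**Lemma 4.** *Under (A.1), (A.3)–(A.6) and $EY^4<\infty$, $E\sup_{H_n}|W_a|/v\to0$ for $a=1,\dots,4$.*

**Lemma 5.** *Under the assumptions of Theorem 3, $\sup_{H_n'}|L_a|/M\to0$ in probability for $a=1,2,3$.*

The assertion about $\hat h$ then follows as well. If the supremum in (2.4) is at most $\eta<1$, then $(1-\eta)\mathcal R(\hat h)\le(1+\eta)\inf_{H_n'}\mathcal R$.

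**Proof of Lemma 4.** Since $K$ is Lipschitz, each $W_a$ is absolutely continuous in $h$. Let a dot denote $h\,\partial/\partial h$. Then
$$|\dot K_h(u)|=h^{-1}|K(u/h)+(u/h)K'(u/h)|\le C\chi(u).$$
It follows that $\dot\beta$ is bounded, that $|\dot\rho|\le Cv$, and that $\dot\psi$ satisfies (4.2), and hence (4.3). On $\Omega$ one has $\int\chi(x-t)\,dF_n(t)\le C$, so $\dot R$ is bounded there. Thus $\dot d_j$ is affine in the errors other than $\epsilon_j$, and $E[1_\Omega\dot d_j^2]\le Cv$.

The bounds for $W_1,W_2,W_3$ in Lemma 3 used only the boundedness of $\beta$ and (4.2) for each factor $\psi$. The bound for $W_4$ used only the two properties just verified for $\dot d_j$. The product rule therefore gives $E|\dot W_a|\le Cv(h^{1/2}+\kappa_n)$.

By the fundamental theorem of calculus,
$$\sup_{H_n}\frac{|W_a|}v\le n\underline h_n|W_a(\underline h_n)|+\int_{H_n}\frac{|W_a|+|\dot W_a|}{v}\,\frac{dh}h .$$
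The right side has mean at most $C(\bar h_n^{1/2}+\kappa_n\log n)$. This tends to zero, because $EY^4<\infty$ gives $\kappa_n=O(n^{-1/4})$. ∎

**Proof of Lemma 5.** Each $L_a$ equals $P_n\phi-E\phi$ for a function $\phi=\phi_h(Z)$ with
$$E\phi^2\le CM,\qquad|\phi|\le Cb(1+|Y|),\qquad|\dot\phi|\le C(1+|Y|),$$
where $b=\sup|\beta|$.

By (A.3) and (A.5), $\beta$ is Hölder continuous on $I$ with exponent $\xi$, uniformly in $h$. Hence $|\beta|\ge b/2$ on a subinterval of length at least $cb^{1/\xi}$, and so $s\ge cb^{2+1/\xi}$. Put $\theta=\xi/(2\xi+1)>\frac14$. Since $M\ge c/n$,
$$b\le CM^\theta\le CMn^{1-\theta}.$$

Let $\tilde\phi=\phi\,1\{|Y|\le n^{1/4}\}$ and $\omega_n=n^{1/4-\theta}$. Because $EY^4<\infty$, with probability tending to one no $|Y_i|$ exceeds $n^{1/4}$, and then $P_n\phi=P_n\tilde\phi$ for every $h$. Also
$$|\tilde\phi|\le CnM\omega_n,\qquad |E\phi-E\tilde\phi|\le Cbn^{-3/4}\le CM\omega_n .$$

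Bernstein's inequality states that if $|\zeta|\le B$ and $E\zeta^2\le\sigma^2$, then
$$P[|P_n\zeta-E\zeta|>z]\le2\exp\{-nz^2/(2\sigma^2+2Bz)\}.$$
For fixed $\eta>0$ it gives
$$P[|P_n\tilde\phi-E\tilde\phi|>\eta M]\le2\exp\{-c_\eta\min(nM,\omega_n^{-1})\}.$$
By (3.1), this tends to zero faster than any power of $n$, uniformly over $H_n'$.

Choose at most $n^3$ points of $H_n'$ so that every point of $H_n'$ is within $n^{-3}$ of one of them. A union bound proves the assertion on these points. Moving $h$ by at most $n^{-3}$ changes $L_a$ by at most $Cn^{-2}(1+P_n|Y|)$, and changes $s+v$ by at most $Cn^{-2}$. Both changes are negligible, since $M\asymp s+v\ge1/n$. ∎

## 6. PROOF OF THEOREM 4

The example makes the bias a narrow bump whose position moves with $h$. The term $L_3$ then takes many nearly independent values.

**The construction.** Let $K$ be the density of a sum of three independent uniform variables on $[-\frac12,\frac12]$. It satisfies (A.6). For $G\in C^3$, three integrations give
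$$K_h*G'''(x)=h^{-3}\big[G(x+\tfrac{3h}2)-3G(x+\tfrac h2)+3G(x-\tfrac h2)-G(x-\tfrac{3h}2)\big]. \tag{6.1}$$
Fix a smooth nonzero function $\varphi$ supported in $[0,1]$. Put
$$t_k=4^{-k},\qquad \ell_k=e^{-1/t_k},\qquad G(x)=\sum_{k\ge1}\ell_k^5\,\varphi\Big(\frac{-x-t_k}{\ell_k}\Big),\qquad m=G'''.$$
The summands have disjoint supports, and $G\in C^4$. Thus $m$ is Lipschitz, has compact support, and vanishes on $[0,\infty)$.

Let $f$ equal $\frac14$ on $[-1,2]$ and decrease linearly to zero at $-2$ and $3$. Let $Y=m(X)+\epsilon$, with $\epsilon$ standard normal and independent of $X$. Then (A.3)–(A.5) hold with $\xi=1$.

Assumption (A.2) holds with $a_n=n^{1/8}$. Its displayed conditions follow from (2.1) and the normal tails. On $I$ one has $g_n\ge\frac14E[\epsilon^2;|\epsilon|\le1]$. Finally, the $g_n$ are uniformly Lipschitz and supported in $[-2,3]$, so their variations are bounded.

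**The bias.** Write $t=t_k$ and $\ell=\ell_k$, and let $k\to\infty$ with sample size $n=\lceil t^5\ell^{-11}\rceil$. Then $t\log n\to11$, so $[t,2t]\subset H_n$ for large $k$. Put
$$v_0=(nt)^{-1}\asymp t^{-6}\ell^{11}.$$

For $h\in[t,2t]$ and $x\in I$, both estimators have $\beta=K_h*m$. The first two terms of (6.1) vanish. Since $x-h/2\ge-t$, the third involves only summands of $G$ with index above $k$. Since $x-3h/2\ge-3t$, the fourth involves only those with index at least $k$. As $\ell_{k+1}=\ell^4$, it follows that
$$\sup_I|\beta-b_h|\le Ct^{-3}\ell^{20}=o(v_0),\qquad\text{where } b_h(x)=-h^{-3}\ell^5\varphi\Big(\frac{3h/2-t-x}{\ell}\Big). \tag{6.2}$$
The function $b_h$ is supported in $[3h/2-t-\ell,\,3h/2-t]\subset I$. Therefore
$$\|b_h\|^2\asymp M\asymp v_0,\qquad \sup(\beta^2+b_h^2)\le Cv_0/\ell,\qquad\Big(\int|\beta|\,dF\Big)^2\le C\ell v_0 .$$
Consider the bandwidths $h_i=t+i\ell$ for $1\le i\le N=\lfloor t/\ell\rfloor$. The functions $b_{h_i}$ have disjoint supports.

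**The small terms.** One has $E[\beta(X)^4+b_h(X)^4]\le Cv_0^2/\ell\le C\ell v_0$. Minkowski's inequality and (4.3) give
$$E\lambda^2\le Ch^{-1}\Big(\int|\beta|\,dF\Big)^2\le C\ell v_0/t.$$
Thus each of $L_1$, $L_2$ and $P_nb_h^2-\|b_h\|^2$ is centered, with variance at most $C\ell v_0/(nt)=C\ell v_0^2$. Since $N\ell\le t\to0$, Chebyshev's inequality and a union bound show that all three are $o_p(v_0)$ simultaneously at $h_1,\dots,h_N$.

Lemmas 2 and 4, together with (6.2), now give
$$\max_{i\le N}|\Delta(h_i)+2T_i|=o_p(v_0),\qquad\text{where } T_i=n^{-1}\sum_j\epsilon_jb_{h_i}(X_j). \tag{6.3}$$

**The large term.** Given $X_1,\dots,X_n$, the $T_i$ are independent centered normal variables, because the supports of the $b_{h_i}$ are disjoint. With probability tending to one, all their conditional variances satisfy
$$n^{-1}P_nb_{h_i}^2\ge cv_0/n=ctv_0^2.$$
The maximum of $N$ independent standard normal variables exceeds $(\log N)^{1/2}$ with probability tending to one, and $t\log N\to1$. Hence $\max_iT_i\ge cv_0$ with probability tending to one.

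Since $\mathcal R(h_i)\asymp v_0$, (6.3) shows that, for some $c>0$,
$$P\Big[\sup_{h\in H_n}|\Delta(h)|/\mathcal R(h)>c\Big]\to1$$
along the chosen sample sizes. This proves Theorem 4. ∎

## REFERENCES

HALL, P. (1984). Asymptotic properties of integrated square error and cross-validation for kernel estimation of a regression function. *Z. Wahrsch. Verw. Gebiete* 67, 175–196.

HÄRDLE, W. (1983). Approximations to the mean integrated square error with applications to optimal bandwidth selection for nonparametric regression estimators. North Carolina Institute of Statistics, Mimeo Series #1529.

HÄRDLE, W. and MARRON, J.S. (HM). Optimal bandwidth selection in nonparametric regression function estimation. Report, Universität Heidelberg and University of North Carolina at Chapel Hill.

HÄRDLE, W. and MARRON, J.S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist.* 13, 1465–1481.

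HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

LI, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* 15, 958–975.

MACK, Y.P. and SILVERMAN, B.W. (1982). Weak and strong uniform consistency of kernel regression estimates. *Z. Wahrsch. Verw. Gebiete* 61, 405–415.

MARRON, J.S. (1986). Convergence properties of an empirical error criterion for multivariate density estimation. *J. Multivariate Anal.* 19, 1–13.

MARRON, J.S. and HÄRDLE, W. (1986). Random approximations to some measures of accuracy in nonparametric curve estimation. *J. Multivariate Anal.* 20, 91–113.

MASSART, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

NADARAYA, E.A. (1965). On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.* 10, 186–190.

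SILVERMAN, B.W. (1978). Weak and strong uniform consistency of the kernel estimate of a density and its derivatives. *Ann. Statist.* 6, 177–184.
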